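# A log log n Threshold for Capacitated Cut Covering with Nearly Uniform Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *cut covering program* we are given an undirected $n$-vertex graph with edge costs and capacities, and a requirement $f(S)$ for every cut. We must buy, at minimum cost and using each edge at most once, capacity $f(S)$ across every cut. We study *nearly uniform* programs, in which all requirements lie between $k$ and $\gamma k$ for some $k>0$ and a constant $\gamma$. Nothing else is assumed about $f$. The best published ratio for $\gamma>1$ is $O(\log n)$, proved for requirements that come from demands between pairs of vertices. We give a deterministic polynomial-time $O(\log\log n)$-approximation for every fixed $\gamma$. For every fixed $\gamma>4$ we show that this ratio is optimal up to a constant factor unless P = NP. For every fixed $\gamma>1$ we show that the knapsack-cover relaxation has integrality gap $\Theta(\log\log n)$. The lower bounds use demands between sets of at most eight vertices. They do not cover demands between single vertices.

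**Keywords:** approximation algorithms, capacitated network design, multiplicity constraints, hardness of approximation, integrality gap.

## 1 Introduction

A covering integer program is *column-restricted* if all nonzero entries in each column of its matrix are equal. Kolliopoulos [19] studied such programs with multiplicity constraints when the matrix is given explicitly. He left implicitly given matrices as the main open question. His leading example has a row for every cut of a graph and a column for every edge, with the edge capacity as the column value. He also identified an obstacle: reducing to unit capacities produces requirement functions that need not be weakly supermodular, whereas algorithms such as Jain's [16] depend on that property.

In this paper we allow arbitrary requirement functions and bound only the ratio between the largest and smallest requirement. A *cut* is a nonempty proper vertex set $S$, identified with its complement. We write $\delta(S)$ for the set of edges with exactly one end in $S$.

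**Definition 1.1** *A* cut covering program *consists of an undirected multigraph $G=(V,E)$ on $n$ vertices, costs $c_e\ge0$, capacities $u_e>0$, and a function $f$ on the cuts, given by a value oracle. It seeks to minimize $c^Tx$ subject to $x\in\{0,1\}^E$ and*
$$\sum_{e\in\delta(S)}u_ex_e\ \ge\ f(S)\qquad\text{for every cut }S.$$
*The program is* $\gamma$-uniform *if $k\le f(S)\le\gamma k$ for every cut $S$, where $k>0$ is given.*

General multiplicity constraints $x_e\le d_e$ reduce to this form: replace $e$ by parallel edges representing bundles of $1,2,4,\dots$ copies and a remainder.

A *demand* $(A,B,r)$ asks for a flow of value $r$ between disjoint vertex sets $A$ and $B$, as in survivable set connectivity [9]. A base requirement $k$ and a list of demands define $f(S)$ as the maximum of $k$ and the values $r$ of the demands for which $S$ separates $A$ from $B$. When all the sets are singletons we speak of *pairwise* demands. This case is the capacitated generalized Steiner network problem [15].

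**Previous work.** For explicit matrices, Kolliopoulos and Young [20] obtained a ratio logarithmic in the number of rows while respecting the multiplicities. They used the knapsack-cover inequalities of Carr et al. [5]. No comparable result is expected for general cut covering. Already for one pairwise demand and no base requirement, the knapsack-cover relaxation has gap $\Omega(n)$ [6] and the problem is Label Cover-hard [8]. Chakrabarty, Chekuri, Khanna and Korula showed that nearly uniform requirements behave much better.

**Theorem 1.1** *[6] For $\gamma$-uniform programs with pairwise demands there is a randomized $O(\gamma\log n)$-approximation algorithm with running time $n^{O(\gamma)}$.*

For $\gamma=1$ and integer data, Bansal et al. [2] obtained ratio $O(\log k)$. We know of no published improvement of Theorem 1.1 for $\gamma>1$, and of no published superconstant lower bound for any fixed $\gamma$. The $\Omega(\log\log n)$ hardness results in [6, 11] use instances in which many cuts have requirement zero.

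**Our results.** Let $y_*$ be the optimum of the knapsack-cover relaxation.

1. For every $\gamma$-uniform program we find a feasible solution of cost $O(\gamma^2\log(\gamma\log n))\,y_*$. The algorithm is deterministic and runs in time $n^{O(\gamma)}$ times a polynomial in the input size (Theorem 3.1).
2. For every fixed $\gamma>1$, the relaxation has gap $\Omega(\log\log n)$ on $\gamma$-uniform programs with demands between sets of at most two vertices (Theorem 4.1).
3. There is an absolute constant $c_0>0$ such that, for every fixed $\gamma>4$, it is NP-hard to approximate $\gamma$-uniform programs within $c_0\log\log n$. This holds with demands between sets of at most eight vertices (Theorem 4.2).

**Significance of the contribution.** For fixed $\gamma>4$ these results determine the approximability of $\gamma$-uniform cut covering up to a constant factor, assuming only P $\ne$ NP. For every fixed $\gamma$ the algorithm improves the ratio of Theorem 1.1 exponentially, and it needs no form of supermodularity.

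The threshold is caused by the multiplicity constraints. If $\lceil4\gamma\rceil$ copies of each edge may be bought, a greedy algorithm finds a solution of cost $O(\gamma)\,y_*$ (see Lemma 3.1).

**Algorithmic techniques.** A greedy step buys a subgraph of connectivity $k/4$. Every cut that remains unsatisfied is then a near-minimum cut of this subgraph. By tree packing, as used by Karger [17], each such cut consists of $O(\gamma)$ intervals in one of a few vertex orders.

We view an edge as a point in three dimensions, whose coordinates are its two ends and its capacity. The edges of a cut above a capacity threshold then form $O(\gamma^2)$ boxes. We split the boxes into orthants, following Aronov, Ezra and Sharir [1], and round by a deterministic form of quasi-uniform sampling [25, 10, 3]. Integrating over the threshold takes the place of the grouping-and-scaling reductions in [19, 7].

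Both lower bounds rest on one gadget, which is inspired by the $\varepsilon$-net construction of Pach and Tardos [24]. It has $2^{O(4^q)}$ vertices and $q$ types of edges, and it behaves like a variable that selects a subset of the types and pays for its size. Any cheap edge set, however it mixes the types, can be decoded into a small subset. A cut whose capacity is about four times the minimum can query four gadgets. Four queries suffice to simulate a projection game, using intersecting families in the manner of Dinur et al. [12].

Section 2 gives definitions and the results we quote. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Preliminaries

Logarithms are to base 2. We assume that $n\ge4$, that all data are rational, and that the program is feasible. For a vector $y$ and an edge set $F$, write $y(F)=\sum_{e\in F}y_e$. Let $E_\theta=\{e:u_e\ge\theta\}$. The *traces* of a set family $\mathcal Q$ on a set $U$ are the distinct sets $Q\cap U$ with $Q\in\mathcal Q$.

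For $F\subseteq E$, the *residual requirement* of a cut is $f_F(S)=f(S)-u(F\cap\delta(S))$. The *knapsack-cover relaxation* [5] minimizes $c^Tx$ over $x\in[0,1]^E$ subject to
$$\sum_{e\in\delta(S)\setminus F}\min\{u_e,f_F(S)\}\,x_e\ \ge\ f_F(S)\qquad\text{whenever }f_F(S)>0.\tag{1}$$
Every integral solution satisfies (1), so $y_*$ is at most the integral optimum.

We use the following known results.

**Theorem 2.1** *Let a capacitated graph on $n$ vertices have minimum cut $\lambda>0$.*

*(a) [18, 26] For $\alpha\ge1$ there are $n^{O(\alpha)}$ cuts of capacity at most $\alpha\lambda$. They can be listed deterministically in polynomial time per cut.*

*(b) [23] There is a distribution over spanning trees in which each edge $e$ appears with probability at most $2u_e/\lambda$.*

A *projection game* is a bipartite multigraph with an alphabet $\Sigma_a$ for each vertex $a$ and a map $\pi_{ab}:\Sigma_a\to\Sigma_b$ for each edge $(a,b)$. Its *value* is the largest fraction of edges satisfying $\pi_{ab}(\sigma_a)=\sigma_b$, over all choices of labels $\sigma_a\in\Sigma_a$.

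**Theorem 2.2** *(a) [22] There is an integer $C$ with the following property. For any $\rho=\rho(N)\le1/2$, a 3SAT formula of size $N$ can be transformed in time polynomial in $N$ and $1/\rho$ into a projection game with alphabets of size at most $2^{(1/\rho)^C}$. The game has value $1$ if the formula is satisfiable and at most $\rho$ otherwise.*

*(b) [13] The $t$-fold parallel repetition of a projection game of value at most $\rho$ has value at most $(4\rho)^{t/4}$.*

The last result is the standard bound from Frankl's random walk method.

**Theorem 2.3** *[14] Let $\mathcal F$ be a family of subsets of a finite set such that any two members, not necessarily distinct, share at least $t\ge1$ elements. A random set that contains each element independently with probability $p<1/2$ belongs to $\mathcal F$ with probability at most $(p/(1-p))^t$.*

## 3 The algorithm for nearly uniform programs

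Throughout this section we take $\gamma$ to be an integer, rounding it up if necessary. The first lemma supplies a subgraph in which all unsatisfied cuts are near-minimum. Its proof uses the sparsity of graphs without highly connected subgraphs, as in [4].

**Lemma 3.1** *One can find in polynomial time a set $H_0\subseteq E$ with $c(H_0)\le5y_*$ that has capacity at least $k/4$ across every cut.*

*Proof.* In this proof we use the capacities $\bar u_e=\min\{u_e,k\}$. Let $x$ be an optimal fractional solution. Since $\bar u_e\ge(k/f(S))\min\{u_e,f(S)\}$, inequality (1) with $F=\emptyset$ gives $\sum_{e\in\delta(S)}\bar u_ex_e\ge k$ for every cut.

Start with $H_0=\emptyset$. The maximal vertex sets that induce $(k/4)$-edge-connected subgraphs of $H_0$, singletons included, partition $V$. Call them *parts*. Scan the edges in nondecreasing order of $c_e/\bar u_e$, and add an edge to $H_0$ if its ends currently lie in different parts.

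At any time, the edges of $H_0$ running between any $r$ parts have total capacity at most $(k/4)(r-1)$. Indeed, if $r\ge2$, the subgraph induced by their union has a cut of capacity below $k/4$. This cut splits no part, so we can apply induction to both sides.

Consider a moment at which there are $P\ge2$ parts. The edges of $G$ between parts satisfy $\sum\bar u_ex_e\ge kP/2$. Those already scanned belong to $H_0$ and contribute at most $kP/4$. The unscanned edges therefore satisfy $\sum\bar u_ex_e\ge kP/4$. In particular, the scan ends with one part.

When adding an edge reduces the number of parts by $r\ge1$, it merges $r+1$ parts into one. The edges of $H_0$ that become internal to a part then have capacity at most $(k/4)r+k\le(5k/4)r$. Hence the edges added after the moment under consideration have total capacity at most $(5k/4)(P-1)$. No edge is added once $P=1$. It follows that, for every $\rho\ge0$,
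$$\sum_{e\in H_0:\ c_e/\bar u_e>\rho}\bar u_e\ \le\ 5\sum_{e:\ c_e/\bar u_e>\rho}\bar u_ex_e .$$
Integrating over $\rho$ gives $c(H_0)\le5c^Tx$. ∎

Taking $4\gamma$ copies of $H_0$ satisfies every cut at cost at most $20\gamma y_*$. The rest of this section is needed only to respect the multiplicities.

Let $\mathcal C$ be the family of cuts with $u(H_0\cap\delta(S))<\gamma k$. All other cuts are satisfied by $H_0$. By Theorem 2.1(a), $\mathcal C$ has $n^{O(\gamma)}$ members and can be listed. We will break these cuts into pieces that have few small traces.

An *orthant* is a set of the form $\{p\in\mathbb R^3:p_i\le\theta_i,\ i=1,2,3\}$. The next bound is standard, and we include a short proof.

**Lemma 3.2** *For every $\kappa\ge1$, the orthants have at most $2\kappa P$ traces of size $\kappa$ on any collection of $P$ points in $\mathbb R^3$.*

*Proof.* Break ties in each coordinate, which destroys no trace. For a trace $Q$ of size $\kappa$, let $a$ and $b$ be its points with the largest first and third coordinate, respectively. The traces $\{p:p_1\le a_1,\ p_2\le\theta,\ p_3\le b_3\}$ are nested as $\theta$ varies, so the pair $(a,b)$ determines $Q$.

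Suppose $b_2\le a_2$. Then $Q$ contains every point with $p_1\le a_1$, $p_2\le a_2$ and $p_3\le b_3$. So $b$ is among the $\kappa$ points with the smallest third coordinate in $\{p:p_1\le a_1,\ p_2\le a_2\}$. This leaves at most $\kappa P$ pairs. The case $a_2<b_2$ is symmetric. ∎

Call a family $\mathcal Q$ of subsets of $E$ *$\varphi$-sparse* if, for every $U\subseteq E$ and every $\kappa\ge1$, it has at most $\varphi\kappa|U|$ traces of size $\kappa$ on $U$.

**Lemma 3.3** *Given $\mathcal C$, one can construct in polynomial time a $\varphi$-sparse family $\mathcal Q$ with $\varphi=O(\gamma\log^3n)$ that has the following property. For every $S\in\mathcal C$ and every $\theta$, the set $\delta(S)\cap E_\theta$ is a disjoint union of at most $(66\gamma)^2$ members of $\mathcal Q$.*

*Proof.* Apply Theorem 2.1(b) to $H_0$. For each $S\in\mathcal C$, the random tree has fewer than $8\gamma$ edges in $\delta(S)$ in expectation. Weight each edge of $H_0$ by the number of cuts of $\mathcal C$ that it crosses, and take a minimum spanning tree. By averaging, at least half of the cuts contain at most $16\gamma$ edges of this tree.

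Order $V$ by a depth-first search of the tree. The tree paths between consecutive vertices use each tree edge at most twice. Each of these cuts therefore breaks the order into at most $32\gamma+1\le33\gamma$ intervals, each lying on one side of the cut. Remove these cuts and repeat. After $O(\gamma\log n)$ rounds, every cut of $\mathcal C$ has been assigned an order.

In each order, pad the number of positions to a power of two and consider the dyadic blocks. Call an interval *anchored* if it is a prefix or a suffix of a dyadic block. Every interval is a disjoint union of at most two anchored intervals: split it at the midpoint of the smallest dyadic block containing it.

For disjoint anchored intervals $I,I'$ of the same order and any threshold $\theta$, put into $\mathcal Q$ the set of edges of $E_\theta$ that join $I$ to $I'$. There are polynomially many such sets. Each $S\in\mathcal C$ breaks its order into at most $66\gamma$ anchored intervals, which gives the required decomposition.

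To count traces, define a *frame* to consist of an order, an ordered pair $(B,B')$ of dyadic blocks, and a choice of prefix or suffix for each block. Given $U$, the points of the frame are the orientations $(a,b)$ of edges $e\in U$ with $a\in B$ and $b\in B'$. The coordinates of such a point are the distances of $a$ and $b$ from the chosen ends of their blocks, and $-u_e$.

Each trace of $\mathcal Q$ on $U$ is determined by an orthant trace of the same size in some frame. An edge produces $O(\gamma\log n\cdot\log^2n)$ points over all frames. Lemma 3.2 completes the proof. ∎

The next lemma is a version of quasi-uniform sampling for multicover [25, 10, 3]. We prove it in the deterministic, additive form that we need.

**Lemma 3.4** *Let $\mathcal Q$ be an explicitly given $\varphi$-sparse family with $\varphi\ge2$, and let $y\in[0,1]^E$. One can find in polynomial time a subset $J$ of the support of $y$ such that $c(J)\le3c^Ty$ and*
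$$|J\cap Q|\ \ge\ y(Q)/2-\Delta\qquad\text{for all }Q\in\mathcal Q,$$
*where $\Delta=O(\log\varphi)$ depends only on $\varphi$.*

*Proof.* Let $s_0=\lceil\log|E|\rceil$. Round each $y_e$ down to a multiple of $2^{-s_0}$, which lowers each $y(Q)$ by at most $1$. We then perform rounds $s=s_0,\dots,1$. Round $s$ turns multiples of $2^{-s}$ into multiples of $2^{-s+1}$ and uses the parameters
$$\varepsilon_s=\frac1{4s^2},\qquad T_s=\left\lceil\ln\left(162\,\varphi\,\varepsilon_s^{-8}\,4^s\right)\right\rceil=O(s+\log\varphi).$$

Let $U$ be the set of edges whose current value is an odd multiple of $2^{-s}$. We order $U$ as $e_1,e_2,\dots$ from the back, writing $U_i=\{e_1,\dots,e_i\}$. By sparsity, the nonempty traces $P$ on $U_i$ satisfy
$$\sum_P|P|^{-3}\ \le\ \varphi|U_i|\sum_{\kappa\ge1}\kappa^{-2}\ \le\ 2\varphi|U_i|.$$
Hence we can choose $e_i\in U_i$ so that the family $\mathcal P_i$ of traces on $U_i$ containing $e_i$ satisfies
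$$\sum_{P\in\mathcal P_i}|P|^{-4}\le2\varphi.\tag{2}$$

Choose signs $\sigma_e\in\{-1,1\}$ for $e\in U$. Call $P\in\mathcal P_i$ *bad* if $\sigma(P)<-\varepsilon_s|P|-T_s/\varepsilon_s$, and let $b_{e_i}$ be the number of bad members of $\mathcal P_i$. For each $e\in U$, set $y_e$ to $1$ if $b_e>0$, and add $\sigma_e2^{-s}$ to $y_e$ otherwise.

*Coverage.* Fix $Q\in\mathcal Q$ and let $e_i$ be the last edge of $Q\cap U$ with $b_{e_i}=0$. If there is no such edge, $y(Q)$ does not decrease. Otherwise the trace $P=Q\cap U_i$ is not bad. Each $e\in P$ changes by at least $\sigma_e2^{-s}$, and the later edges of $Q\cap U$ increase. Since $2^{-s}|P|\le y(Q)$, the round lowers $y(Q)$ by at most
$$\varepsilon_s\,y(Q)+2^{-s}T_s/\varepsilon_s .$$
This holds for every choice of signs. As $\sum_s\varepsilon_s<1/2$, the final $0/1$ vector meets the coverage bound with $\Delta=1+\sum_{s\ge1}2^{-s}T_s/\varepsilon_s=O(\log\varphi)$.

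*Cost.* For independent uniform signs, Hoeffding's inequality shows that a trace of size $\kappa$ is bad with probability at most $\exp(-\varepsilon_s^2\kappa/2-T_s)$. We also have $\kappa^4\exp(-\varepsilon_s^2\kappa/2)\le81\varepsilon_s^{-8}$. Together with (2) this gives $\mathbb E[b_e]\le4^{-s}$.

The round increases the cost by at most $\sum_{e\in U}c_e(\sigma_e2^{-s}+b_e)$. The expectation of this sum is at most $4^{-s}c(U)\le2^{-s}c^Ty$. Its conditional expectations are computable from binomial tails, so we can find in polynomial time signs that achieve this bound. Over all rounds the cost grows by a factor of at most $\prod_s(1+2^{-s})<3$. ∎

We can now state the algorithm.

ALGORITHM CUT_COVER

*Step 1.* Compute $H_0$ by Lemma 3.1, list $\mathcal C$, and construct $\mathcal Q$ by Lemma 3.3. Set $K=2+2(66\gamma)^2\Delta$.

*Step 2.* For $x\in[0,1]^E$ let $H(x)=H_0\cup\{e:x_e\ge1/K\}$. Find a vector $x$ with $c^Tx\le2y_*$ that satisfies (1) for $F=H(x)$ and all cuts.

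*Step 3.* Set $y_e=Kx_e$ for $e\notin H(x)$ and $y_e=0$ otherwise. Apply Lemma 3.4 to obtain $J$. Output $H(x)\cup J$.

**Theorem 3.1** *Given a $\gamma$-uniform cut covering program, Algorithm* CUT_COVER *outputs a feasible solution of cost $O(\gamma^2\log(\gamma\log n))\,y_*$. It is deterministic and runs in time $n^{O(\gamma)}$ times a polynomial in the input size.*

*Proof.* Step 2 is implemented as in [5, 6]. For a guess $g$, run the ellipsoid method on (1) together with $c^Tx\le g$ and $x\in[0,1]^E$. At a query point $x$ that satisfies the last two constraints, test (1) for $F=H(x)$. Only cuts in $\mathcal C$ can have positive residual requirement, so the test is efficient. If it succeeds, stop, and otherwise return the violated inequality. Whenever $g\ge y_*$, some test succeeds. Binary search on $g$ gives the required vector.

For feasibility, let $S$ be a cut with $p=f_{H(x)}(S)>0$. Then $S\in\mathcal C$. By Lemmas 3.3 and 3.4, for every $\theta$,
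$$|J\cap\delta(S)\cap E_\theta|\ \ge\ \tfrac12\,y(\delta(S)\cap E_\theta)-(66\gamma)^2\Delta .$$
Integrate over $\theta\in(0,p]$ and apply (1):
$$\sum_{e\in J\cap\delta(S)}\min\{u_e,p\}\ \ge\ \frac K2\sum_{e\in\delta(S)\setminus H(x)}\min\{u_e,p\}\,x_e-(66\gamma)^2\Delta p\ \ge\ p .$$
Since $J$ is disjoint from $H(x)$, the cut is satisfied.

The cost is at most $5y_*+Kc^Tx+3Kc^Tx\le(5+8K)\,y_*$, and $K=O(\gamma^2\log(\gamma\log n))$. ∎

## 4 Lower Bounds

In this section we show that the dependence on $n$ in Theorem 3.1 cannot be improved. We first describe the gadget used in both proofs.

**The gadget.** Fix an integer $q\ge2$ and consider the complete $4$-ary tree of depth $q$. Number its $L=4^q$ leaves from left to right and call them *levels*. The *path* of level $\ell$ consists of the $q$ non-root nodes on the way from the root to $\ell$, including $\ell$.

List the non-root nodes in postorder as $v_1,\dots,v_M$, where $M<2\cdot4^q$. Let $j(t)$ be the depth of $v_t$, let $\mathrm{lo}(t)$ be the smallest level in its subtree, and let $t(\ell)$ be the index of the leaf $\ell$. In postorder, the subtree of $v_t$ contains a level at least $\ell$ exactly when $t\ge t(\ell)$. Therefore
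$$v_t\text{ is on the path of }\ell\iff t\ge t(\ell)\ \text{ and }\ \mathrm{lo}(t)\le\ell.\tag{3}$$

Let $\Gamma=4M+1$ and $p_\ell=\Gamma^{L-\ell}$. For a constant $\eta>0$, let $D=\lceil1/\eta\rceil\,\Gamma^L$. A *word* is a binary string of length at most $M$, possibly empty. The gadget is a graph with two kinds of edges.

- The *ring* is a cycle through a distinguished vertex, the *hub*. It has one edge $e_w$ of cost $0$ and capacity $D$ for each word $w$. Starting from the hub, these edges appear in lexicographic order, with each word preceding its extensions. Thus the edges of the words with prefix $w$ form an arc of the ring.
- For each word $w$ that ends in $1$, the *chord* $w$ joins the two ends of this arc. If $w$ has length $t$, the chord has *type* $j(t)$, cost $4^{-j(t)}2^{-(t-1)}$ and capacity $p_{\mathrm{lo}(t)}$.

The gadget has fewer than $2^{2\cdot4^q}$ vertices. The chords of any one type have total cost $1$.

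A *row* is a pair $(z,\ell)$ consisting of a word $z$ of length $M$ and a level $\ell$. A chord $w$ of length $t$ *covers* the row if $w$ is a prefix of $z$ and $v_t$ is on the path of $\ell$. The set of *missing types* of the row is
$$\Lambda(z,\ell)=\{\,j(t):\ v_t\text{ is on the path of }\ell,\ z_t=0\,\}.$$
The row is covered by exactly one chord of each type that is not missing, and by no other chord.

If we buy a few whole types, the uncovered rows are those in which all these types are missing. The next lemma shows that any cheap set of chords likewise leaves uncovered some rows with few missing types. The conditioning in its proof is the size-biasing of a branching process [21].

**Lemma 4.1** *Let $J$ be a set of chords. For each level $\ell$ there is a word $z^\ell$ such that $J$ does not cover $(z^\ell,\ell)$, and these words can be chosen so that*
$$\frac1L\sum_{\ell=1}^L|\Lambda(z^\ell,\ell)|\ \le\ \sqrt{\tfrac32\,q\,c(J)} .$$

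*Proof.* Choose $z\in\{0,1\}^M$ uniformly. Let $\beta_t=1$ if the chord $z_1\cdots z_{t-1}1$ belongs to $J$, and let $\beta_t=0$ otherwise. By the definition of the costs,
$$c(J)=\sum_t4^{-j(t)}\,\mathbb E[\beta_t].\tag{4}$$
Put $\xi_t=z_t\oplus\beta_t$. Since $\beta_t$ depends only on earlier bits, the $\xi_t$ are independent uniform bits, and $\beta_t$ is a function of $\xi_1,\dots,\xi_{t-1}$.

Let $\mathcal E_\ell$ be the event that $\xi_t=1$ for all $v_t$ on the path of $\ell$. On this event, every node on the path has either $z_t=1$ and $\beta_t=0$, or $z_t=0$ and $\beta_t=1$. So $J$ does not cover $(z,\ell)$, and $|\Lambda(z,\ell)|$ is the sum of the $\beta_t$ along the path. Let $z^\ell$ be an outcome in $\mathcal E_\ell$ that minimizes this sum. Then
$$|\Lambda(z^\ell,\ell)|\ \le\sum_{v_t\text{ on the path of }\ell}\mathbb E[\beta_t\mid\mathcal E_\ell].\tag{5}$$

Fix $t$ and let $h=q-j(t)$. For a level $\ell$ in the subtree of $v_t$, the nodes on its path that precede $v_t$ in postorder are exactly the $h$ nodes strictly below $v_t$. Let $I_{t,\ell}$ indicate that $\xi$ equals $1$ on these $h$ nodes. The other conditions in $\mathcal E_\ell$ are independent of the pair $(\beta_t,I_{t,\ell})$. Hence
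$$\mathbb E[\beta_t\mid\mathcal E_\ell]=2^h\,\mathbb E[\beta_tI_{t,\ell}].$$
Define $W_t=2^{-h}\sum_\ell I_{t,\ell}$, where the sum runs over the levels in the subtree of $v_t$. Averaging (5) over the $4^q$ levels gives
$$\frac1L\sum_\ell|\Lambda(z^\ell,\ell)|\ \le\ \sum_t4^{-j(t)}\,\mathbb E[\beta_tW_t].\tag{6}$$

At a leaf, $W_t=1$. At any other node, $W_t=\frac12\sum_s\xi_sW_s$, where $v_s$ ranges over the four children, and the eight variables in this sum are independent. By induction on $h$ we get $\mathbb E[W_t]=1$ and
$$\mathbb E[W_t^2]=\tfrac12\,\mathbb E[W_s^2]+\tfrac34\ \le\ \tfrac32 .$$
Finally, $\sum_t4^{-j(t)}=q$. By (4) and the Cauchy–Schwarz inequality, the right side of (6) is at most $\sqrt{c(J)}\,\sqrt{3q/2}$. ∎

**From rows to demands.** Take any number of copies of the gadget and identify their hubs. Set the base requirement to $k=2D$, which the rings alone satisfy. A *clause* is a set of at most four rows that have the same level and belong to distinct gadgets.

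**Lemma 4.2** *For each clause with $i$ rows of level $\ell$ there is a demand $(A,B,2iD+p_\ell)$ with $|A|,|B|\le2i$ that has the following properties.*

*(a) Exactly one cut separating $A$ from $B$ has ring capacity below $2iD+p_\ell$. Its ring capacity is $2iD$, and it contains every chord that covers a row of the clause. Each of these chords has capacity at least $p_\ell$.*

*(b) The rings together with a set $J$ of chords satisfy the demand if and only if $J$ covers some row of the clause.*

*Proof.* For a row $(z,\ell)$, let $w$ be the prefix of $z$ of length $t(\ell)-1$. Deleting $e_w$ and $e_z$ splits the ring into two paths. Let $S(z,\ell)$ be the vertex set of the path that avoids the hub.

A chord crosses $S(z,\ell)$ exactly when its arc contains just one of $e_w$ and $e_z$. This happens exactly when the chord is a prefix of $z$ of length at least $t(\ell)$. There are at most $M$ such chords. By (3), those of capacity at least $p_\ell$ are precisely the chords covering the row. The others have capacity at most $p_\ell/\Gamma$.

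Let $S$ be the union of the sets $S(z,\ell)$ over the clause. It is crossed by $2i$ ring edges. Let $A$ be the set of their ends inside $S$, and let $B$ be the set of their other ends. Every cut separating $A$ from $B$ contains these $2i$ edges. If it contains no other ring edge, then it equals $S$, because the rings form a connected spanning subgraph. Otherwise its ring capacity is at least $(2i+1)D\ge2iD+p_\ell$. This proves (a).

The chords in $\delta(S)$ that cover no row of the clause have total capacity at most $4Mp_\ell/\Gamma<p_\ell$. This proves (b). ∎

A program whose clauses have at most $i$ rows is $(i+\eta)$-uniform. Ring edges are free, so we may assume that every solution contains all of them.

**Theorem 4.1** *For every $\gamma>1$ and infinitely many $n$, there is a $\gamma$-uniform program on $n$ vertices whose integral optimum is at least $\frac1{24}(\log\log n-1)\,y_*$, with $y_*>0$. Its demands are between sets of at most two vertices.*

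*Proof.* Take one gadget with $\eta=\gamma-1$. Make a one-row clause of every row with at most $q/2$ missing types. The rings alone are infeasible, so (1) gives $y_*>0$.

Let $J$ be the set of chords in a feasible solution. Every row that $J$ leaves uncovered has more than $q/2$ missing types. By Lemma 4.1, $\frac32q\,c(J)>q^2/4$, so $c(J)>q/6$.

Now let $x_e=1$ on ring edges and $x_e=2/q$ on chords. This vector costs $2$. To verify (1), suppose $R=f_F(S)>0$, and let $\mu$ be the capacity of the ring edges in $\delta(S)\setminus F$. These edges contribute at least $\min\{\mu,R\}$, so we may assume $\mu<R$.

In that case $F$ and the rings together do not satisfy $S$. By Lemma 4.2(a), $S$ is the cut of a clause $\{(z,\ell)\}$, we have $R-\mu\le p_\ell$, and $F$ contains no chord covering this row. At least $q/2$ chords cover it, and each contributes at least $(2/q)(R-\mu)$. So (1) holds and $y_*\le2$.

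The gap therefore exceeds $q/12$, and $\log\log n<2q+1$. ∎

We now turn to the main lower bound.

**Theorem 4.2** *There is an absolute constant $c_0>0$ such that, for every fixed $\gamma>4$, it is NP-hard to approximate $\gamma$-uniform cut covering programs within a factor $c_0\log\log n$. This holds even when $f$ is given by a base requirement and a list of demands between sets of at most eight vertices.*

*Proof.* Take a 3SAT formula of sufficiently large size $N$, and let $q=\lfloor\frac12\log\log N\rfloor$. Apply Theorem 2.2(a) with $\rho=q^{-1/(2C)}$, and then take the $24C$-fold parallel repetition. The resulting game has polynomial size, and its alphabets have size at most $2^{24C\sqrt q}\le2^q$. Its value is $1$ if the formula is satisfiable. Otherwise, by Theorem 2.2(b), its value is at most $4^{6C}q^{-3}<1/(2q^2)$.

*Construction.* For a vertex $a$ of the game, let $\omega_a$ be its degree divided by twice the number of edges, so that $\sum_a\omega_a=1$. For every $a$ and every map $h:\Sigma_a\to\{1,\dots,q\}$, create a gadget $(a,h)$ with $\eta=\gamma-4$. Multiply its costs by the weight $\omega_aq^{-|\Sigma_a|}$. These weights sum to $1$.

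With a row $r$ of the gadget $(a,h)$, associate the set of labels
$$X(r)=h^{-1}(\Lambda(r))\subseteq\Sigma_a .$$
Consider an edge $(a,b)$ of the game, two rows $r_1,r_2$ in gadgets of $a$, and two rows $r_3,r_4$ in gadgets of $b$. Suppose that all four rows have the same level, and that rows taken from the same gadget are identical. We make $\{r_1,r_2,r_3,r_4\}$ a clause if
$$\pi_{ab}\big(X(r_1)\cap X(r_2)\big)\cap X(r_3)\cap X(r_4)=\emptyset.\tag{7}$$
Each clause is turned into a demand by Lemma 4.2.

The program is $\gamma$-uniform. It is feasible, because (7) fails when all types are missing in all four rows. Each game vertex has at most $q^{2^q}\le2^{4^q}\le N$ gadgets, and each gadget has at most $N^2$ vertices. All numbers have polynomial length. The construction therefore takes polynomial time, and $\log\log n\le3q$ for large $N$.

**Claim 4.1** *If the game has value $1$, the program has a solution of cost $1$.*

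*Proof of claim.* Let $(\sigma_a)$ be a labeling that satisfies every edge. In the gadget $(a,h)$, buy all chords of type $h(\sigma_a)$. The total cost is $1$.

If a row $r$ of this gadget is uncovered, then the type $h(\sigma_a)$ is missing in $r$, so $\sigma_a\in X(r)$. If all the rows of a clause were uncovered, then $\sigma_b=\pi_{ab}(\sigma_a)$ would belong to the set in (7), which is empty. ∎

**Claim 4.2** *If the program has a solution of cost at most $q/1536$, the game has value at least $1/(2q^2)$.*

*Proof of claim.* Apply Lemma 4.1 in every gadget, with the unscaled costs. Average over the levels, and over the gadgets according to their weights. By concavity of the square root, the mean number of missing types is at most
$$\sqrt{\tfrac32\,q\cdot q/1536}=q/32 .$$
So there is a single level $\ell$, and an uncovered row $r_{a,h}$ of level $\ell$ in each gadget, such that
$$\sum_a\omega_a\,\mathbb E_h|\Lambda(r_{a,h})|\le q/32,$$
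where $h$ is uniformly random.

Call $a$ *light* if $\mathbb E_h|\Lambda(r_{a,h})|\le q/8$. The remaining vertices have total weight at most $1/4$. Hence at least half of the edges of the game have two light ends.

Let $a$ be light. At least half of the maps $h$ satisfy $|\Lambda(r_{a,h})|\le q/4$. There are only $2^q$ sets of types, so some set $\Lambda^*$ of size at most $q/4$ equals $\Lambda(r_{a,h})$ for at least a $2^{-q-1}$ fraction of the maps. Define
$$\mathcal F_a=\{X(r_{a,h}):\ \Lambda(r_{a,h})=\Lambda^*\}.$$
For uniform $h$, the set $h^{-1}(\Lambda^*)$ contains each label independently with probability $|\Lambda^*|/q\le1/4$. It belongs to $\mathcal F_a$ with probability at least $2^{-q-1}>3^{-q-1}$.

By Theorem 2.3 with $t=q+1$, there are maps $h,h'$, possibly equal, for which the list
$$Y_a=X(r_{a,h})\cap X(r_{a,h'})$$
has at most $q$ labels. Fix such maps for each light vertex.

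Now let $(a,b)$ be an edge with two light ends. The rows that define $Y_a$ and $Y_b$ all have level $\ell$ and are all uncovered. Since the solution is feasible, they do not form a clause. So (7) fails, which means that $\pi_{ab}(Y_a)\cap Y_b\ne\emptyset$.

Give each light vertex with a nonempty list an independent uniform label from that list, and label the other vertices arbitrarily. Every edge with two light ends is satisfied with probability at least $1/q^2$. The claim follows. ∎

The optimum is therefore at most $1$ if the formula is satisfiable. Otherwise it exceeds $q/1536\ge(\log\log n)/4608$. ∎

## 5 Discussion

We have shown that $\gamma$-uniform cut covering has approximation threshold $\Theta(\log\log n)$ for every fixed $\gamma>4$, unless P = NP. The factor has the same source in both directions. The capacity of an edge acts as a third coordinate next to its two ends, and the residual requirement of a cut decides which capacities are large enough to matter. With $O(\gamma)$ copies of each edge available, these distinctions disappear and a constant ratio is easy.

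The main question we leave open concerns pairwise demands. Theorem 3.1 applies to them, but our lower bounds do not. We use set demands to select individual cuts from a family in which many cuts cross, and a weakly supermodular function cannot make such arbitrary selections. A ratio depending only on $\gamma$ remains possible for the nearly uniform capacitated generalized Steiner network problem.

Two further questions concern $\gamma$. For $1<\gamma\le4$ we determine the integrality gap but prove no hardness result. We also do not know whether the quadratic dependence on $\gamma$ in Theorem 3.1 is necessary.
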